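# Power-law relaxation in a two-state ion channel model – an elementary proof

Claude

*Autonomous unpublished manuscript*

Soudry and Meir (2010) studied an ion channel whose available periods are exponential and whose inactivated periods have a power-law tail with exponent $c$. Their main result is the asymptotic law by which the availability approaches its steady state at constant voltage. This paper proves that law, with its exact constants, for every $c>0$. The proof includes the integer exponents that their derivation excludes and all the initial conditions that it allows. It works in the time domain and needs no Laplace transform, Tauberian theorem or renewal theorem. A single two-sided inequality settles all $c\ge1$, and Euler's beta integral settles $c<1$. The auto-covariance and the distribution of time spent in inactivation follow, with corrections to three remainder estimates for the moments of that distribution.

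**Keywords: ion channels, slow inactivation, power-law relaxation, semi-Markov, Volterra equation**

## INTRODUCTION

The longer a population of sodium channels is depolarized, the more slowly it recovers (Toib et al., 1998). Soudry and Meir (2010) explained this with a two-state model in which inactivation times follow a power law. Their analysis rests on an asymptotic formula for the probability that a channel is available at constant voltage (their Eqs 4 and 24). They deduce from it both the recovery timescales and the temporal correlations.

Their derivation expands a Laplace transform in integer and fractional powers, and then applies a Tauberian theorem separately for $0<c<1$, $1<c<2$ and $c>2$. Integer exponents are left to simulation. For $c<1$, Appleby and Krol (2011) gave a short rigorous argument, which combines a positivity theorem for Volterra resolvents with Karamata's Tauberian theorem.

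The aim here is to prove the whole formula by calculus. The key observation is that the availability decreases, and that its rate of decrease has an explicit upper bound. For $c\ge1$, conservation of probability then determines the availability with an error smaller than the term being sought.

Section 'The Model' fixes notation, and Section 'Response to a Constant Voltage' states the theorem. Section 'Relation to Previous Work' compares the argument with earlier ones and identifies the ideas it borrows. All proofs are in Section 'Methods'.

## RESULTS

### THE MODEL

A channel alternates between an available state and an inactivated state. The residence times are independent, with respective densities

$$\psi_E(t)=\gamma e^{-\gamma t},\qquad \psi_P(t)=\frac{c/t_0}{(1+t/t_0)^{c+1}},\qquad t\ge0. \tag{1}$$

The voltage is constant throughout, so $\gamma$, $c$ and $t_0$ are fixed positive numbers. Unless stated otherwise, the channel is available at time $0$. The probability $p(t)$ that it is available at time $t$ satisfies

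$$p'(t)=-\gamma p(t)+\gamma\int_0^t\psi_P(t-u)p(u)\,du,\qquad p(0)=1. \tag{2}$$

Put

$$p_\infty=\begin{cases}0,&0<c\le1,\\[1mm] \dfrac{c-1}{\gamma t_0+c-1},&c>1.\end{cases} \tag{3}$$

Any other initial condition is described by the time $W\ge0$ at which the channel is first available. From then on it evolves as above, independently of $W$.

### RESPONSE TO A CONSTANT VOLTAGE

#### Relaxation of the availability

**Theorem.** *For all $\gamma,t_0,c>0$, as $t\to\infty$,*

$$p(t)-p_\infty\sim\rho(t):=\begin{cases}\dfrac{\sin\pi c}{\pi\gamma t_0^{c}}\;t^{c-1},&0<c<1,\\[3mm] \dfrac{1}{\gamma t_0\log(t/t_0)},&c=1,\\[3mm] p_\infty(1-p_\infty)\,t_0^{c-1}\,t^{1-c},&c>1.\end{cases} \tag{4}$$

*The same asymptotics hold for every initial condition with $\Pr(W>t)=o(\rho(t))$.*

Here $\sim$ means that the ratio tends to $1$. For non-integer $c$, Eq. 4 is the formula of Soudry and Meir.

Their assumption on the initial condition amounts to analyticity of $\mathbb E e^{-sW}$ at $s=0$. This makes all moments of $W$ finite. By Markov's inequality, $\Pr(W>t)$ then decays faster than every power, so the theorem applies.

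From now on time is measured in units of $t_0$. Thus $t_0=1$, and the general case is recovered by replacing $t$ with $t/t_0$ and $\gamma$ with $\gamma t_0$. Define

$$g(t)=\gamma(1+t)^{-c},\qquad m(t)=1+\int_0^t g(u)\,du. \tag{5}$$

The main step is the following inequality, valid for all $c>0$ and $t\ge0$:

$$0\le 1-m(t)p(t)\le 2g(t/2)\int_0^t u\,g(u)\,p(u)\,du. \tag{6}$$

For $c\ge1$ the right side is $o(t^{1-c})$. Equation 4 can therefore be read off from the elementary function $1/m(t)$.

#### Time spent in inactivation

Given that the channel is inactivated at time $t$, let $T$ be the time since that inactivation began. Its recovery rate is $c/(1+T)$, so the distribution of $T$ determines the distribution of recovery timescales.

**Corollary.** *Uniformly in $T\ge0$ as $t-T\to\infty$, the density of $T$ satisfies*

$$f_t(T)\sim\begin{cases}\dfrac{\sin\pi c}{\pi}\,(t-T)^{c-1}(1+T)^{-c},&0<c<1,\\[2mm] (c-1)(1+T)^{-c},&c>1.\end{cases} \tag{7}$$

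*For $c\notin\{1,2,3\}$, the mean $\langle T\rangle$ and standard deviation $\sigma_T$ are given by Table 1.*

**Table 1 | Moments of $T$ as $t\to\infty$.**

| Range | $\langle T\rangle$ | $\sigma_T$ |
|---|---|---|
| $0<c<1$ | $(1-c)t+O(t^c)$ | $\sqrt{c(1-c)/2}\;t+O(t^c)$ |
| $1<c<2$ | $\frac{c-1}{2-c}t^{2-c}+O(1+t^{3-2c})$ | $\sqrt{\frac{c-1}{3-c}}\;t^{(3-c)/2}+O(t^{(5-3c)/2})$ |
| $2<c<3$ | $\frac1{c-2}+O(t^{2-c})$ | $\sqrt{\frac{c-1}{3-c}}\;t^{(3-c)/2}+O(t^{(c-3)/2})$ |
| $c>3$ | $\frac1{c-2}+O(t^{2-c})$ | $\frac1{c-2}\sqrt{\frac{c-1}{c-3}}+O(t^{3-c})$ |

The leading terms agree with those computed in the Supplementary Material of Soudry and Meir (2010). The remainders are at least as small as theirs, with three exceptions: both entries for $c<1$, and the mean for $1<c<3/2$. There they state a remainder $O(1)$, obtained by integrating the approximate density in Eq. 7. Section 'Methods' shows that these three estimates fail in general for the exact density.

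### TEMPORAL CORRELATIONS

The available state is memoryless, so the indicators of availability at times $s$ and $s+t$ have covariance $p(s)[p(t)-p(s+t)]$. For $c>1$, letting $s\to\infty$ and applying the theorem gives the stationary auto-covariance

$$p_\infty[p(t)-p_\infty]\sim p_\infty^2(1-p_\infty)\,t^{1-c}. \tag{8}$$

It is non-integrable exactly when $1<c\le2$.

### RELATION TO PREVIOUS WORK

The Tauberian theorem used by Soudry and Meir (2010) has a monotonicity hypothesis (Feller, 1971, Section XIII.5, Theorem 4), which their derivation does not check. For $c>2$ they apply it after differentiating the transform. The hypothesis then concerns $p-p_\infty$ multiplied by a power of $t$.

The closest rigorous argument known to me is Theorem 3.2 of Appleby and Krol (2011). It treats log-convex, regularly varying tails with exponent in $(0,1)$, and so contains the first case of Eq. 4. They start from the balance equation used below (Eq. 10), quote the resolvent bound $0\le-p'\le g$, and apply Abelian and Tauberian theorems. For exponents above $1$, their Corollary 3.3 gives the limit without a rate.

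For $c\ge1$, the related results belong to renewal theory. Finite-mean remainder estimates go back to work such as Rogozin (1976), and are commonly obtained through Banach algebras (see Embrechts and Omey, 1984). Doney (2023) studies local remainders through differences of the renewal sequence and Fourier inversion. Imomov and Rizaqulov (2026) treat renewal densities with exponents between $2$ and $3$ by Laplace and Tauberian methods. At exponent $1$, comparison with the reciprocal of the truncated mean appears in Erickson (1970) and Frenk (1982).

Several ingredients below are classical, and each is proved where it is used.

- Positivity of the resolvent of a log-convex kernel goes back to Kaluza (1928) for sequences, and to Friedman (1963) and Miller (1968) for functions. The monotone ratio used in the first step is Miller's condition.
- Extracting a renewal limit from a balance equation is an idea found in Erdős et al. (1949).
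- The left half of Eq. 6 is a known bound on relaxation functions (e.g., Vergara and Zacher, 2015).
- The case $c<1$ uses Abel's method for inverting a power kernel, followed by the usual monotone density argument.

The contribution here is to keep the factor $p$ in the resolvent bound, so that it reads $-p'\le gp$, and to turn this into the right half of Eq. 6. I know of no earlier proof of Eq. 4 along these lines.

## DISCUSSION

Beyond elementary calculus and integration theory, the proof uses only the integral $\int_0^1x^{-c}(1-x)^{c-1}dx=\pi/\sin\pi c$. For $c<1$, one convolution replaces Karamata's theorem. For $c\ge1$, one inequality replaces the expansion of the transform, its repeated differentiation and its inversion. The exponents $2,3,\dots$ need no separate treatment. Although they produce logarithms in the transform, they play no special role in $m(t)$.

This economy depends on the model. The argument uses the log-convexity of $g$ and, for $c<1$, the fact that $g$ differs from a pure power by an integrable function. The works cited above cover broader classes of residence times.

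## METHODS

Write $(f_1*f_2)(t)=\int_0^t f_1(u)f_2(t-u)\,du$, and recall that $t_0=1$.

### THE BALANCE EQUATION

An available period that begins at the random time $R$ contains the time $u$ with probability $\mathbb E[e^{-\gamma(u-R)};R\le u]$. The density of its endpoint at $u$ is $\gamma$ times this quantity. Summing over the available periods shows that inactivations begin with density $\gamma p(u)$.

An inactivation that begins at $t-T$ is still in progress at $t$ with probability $(1+T)^{-c}$. Hence

$$[1-p(t)]\,f_t(T)=g(T)\,p(t-T),\qquad 0\le T\le t. \tag{9}$$

Integration over $T$ gives

$$p+g*p=1. \tag{10}$$

Since $p$ is bounded and $g$ is smooth, Eq. 10 shows that $p$ is continuous, and then that it is smooth. Differentiating with the derivative on $g$ gives Eq. 2. Placing the derivative on $p$ instead, and writing $r=-p'$, gives

$$r=g-g*r. \tag{11}$$

### PROOF OF THE THEOREM

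#### The rate of decrease

The first step is to show that

$$0<r(t)\le g(t)\,p(t),\qquad t\ge0. \tag{12}$$

Put $h=r/g$. By Eq. 11,

$$h(t)=1-\int_0^t r(v)\,w(t,v)\,dv,\qquad w(t,v)=\frac{g(t-v)}{g(t)}=\Big(1-\frac{v}{1+t}\Big)^{-c}.$$

The weight $w$ is at least $1$ and is nonincreasing in $t$.

We have $h(0)=1$. Suppose that $h$ has a first zero $t_1$. On $[0,t_1]$ we have $r\ge0$, and therefore

$$h'(t)\ge-r(t)\,w(t,t)=-\gamma h(t).$$

This gives $h(t_1)\ge e^{-\gamma t_1}>0$, a contradiction. So $r>0$ everywhere. Now $w\ge1$ gives $h(t)\le1-\int_0^t r=p(t)$, which proves Eq. 12.

#### The two-sided inequality

By Eq. 10,

$$1-m(t)p(t)=\int_0^t g(u)\,[p(t-u)-p(t)]\,du.$$

This is nonnegative because $p$ decreases. To bound it above, split the integral at $t/2$.

For $u\le t/2$, Eq. 12 and the monotonicity of $g$ and $p$ give

$$p(t-u)-p(t)=\int_{t-u}^t r(v)\,dv\le u\,g(t/2)\,p(u).$$

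For $u\ge t/2$, use $g(u)\le g(t/2)$ together with

$$\int_0^t[p(t-u)-p(t)]\,du=\int_0^t v\,r(v)\,dv\le\int_0^t v\,g(v)\,p(v)\,dv.$$

Each half thus contributes at most $g(t/2)\int_0^t u\,g(u)p(u)\,du$. This proves Eq. 6. In particular $p\le1/m$, so $p(t)\to0$ when $c\le1$.

#### The case $c\ge1$

The integrand $u\,g(u)p(u)$ tends to $0$. Indeed, $u\,g(u)\to0$ if $c>1$, while $u\,g(u)\le\gamma$ and $p(u)\to0$ if $c=1$. Its integral over $[0,t]$ is therefore $o(t)$, and Eq. 6 becomes

$$m(t)\,p(t)=1+o(t^{1-c}).$$

For $c=1$ we have $m(t)=1+\gamma\log(1+t)$. For $c>1$ we have

$$\frac1{m(t)}=\frac{p_\infty}{1-(1-p_\infty)(1+t)^{1-c}}=p_\infty+p_\infty(1-p_\infty)\,t^{1-c}+o(t^{1-c}).$$

In both cases Eq. 4 follows.

#### The case $0<c<1$

Put $g_0(t)=\gamma t^{-c}$ and $K=\sin(\pi c)/(\pi\gamma)$, so that $\rho(t)=Kt^{c-1}$. Euler's beta integral says that $\rho*g_0=1$.

The function $g_0-g$ is integrable on $(0,\infty)$, and $p$ is bounded and tends to $0$. By Eq. 10 and dominated convergence,

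$$F:=g_0*p=1-p+(g_0-g)*p$$

is bounded and tends to $1$. Convolving with $\rho$ and using dominated convergence again gives

$$P(t):=\int_0^t p(u)\,du=(\rho*F)(t)=Kt^c\int_0^1(1-x)^{c-1}F(tx)\,dx\sim\frac Kc\,t^c. \tag{13}$$

Since $p$ decreases, for $0<a<1<b$ we have

$$\frac{P(bt)-P(t)}{(b-1)t}\le p(t)\le\frac{P(t)-P(at)}{(1-a)t}.$$

After division by $Kt^{c-1}$, the outer terms tend to $\frac{b^c-1}{c(b-1)}$ and $\frac{1-a^c}{c(1-a)}$. Both tend to $1$ as $a,b\to1$, which proves Eq. 4.

#### Other initial conditions

Let $\Delta=p-p_\infty$, which is positive and decreasing. A channel that is first available at time $W$ has availability $p_W(t)=\mathbb E[p(t-W);W\le t]$. Thus

$$p_W(t)-p_\infty=\mathbb E[\Delta(t-W);W\le t/2]+O\big(\Pr(W>t/2)\big).$$

Since $\rho(t/2)=O(\rho(t))$, the last term is $o(\rho(t))$. The ratio $\Delta(t-W)/\rho(t)$ tends to $1$ almost surely, and on $\{W\le t/2\}$ it is at most $\Delta(t/2)/\rho(t)=O(1)$. Dominated convergence gives $p_W(t)-p_\infty\sim\rho(t)$. ∎

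### PROOF OF THE COROLLARY

Substituting Eq. 4 into Eq. 9 gives Eq. 7. For $c>1$ this uses the identity $\gamma p_\infty=(c-1)(1-p_\infty)$. The moments are computed from the exact Eq. 9.

#### Moments for $0<c<1$

Put

$$M_n(t)=[1-p(t)]\,\langle(1+T)^n\rangle=\gamma\int_0^t(1+t-u)^{n-c}p(u)\,du.$$

Then $M_0=1-p$ and $M_n'=\gamma p+(n-c)M_{n-1}$. Consequently

$$M_1=(1-c)t+(\gamma+c-1)P,\qquad M_2=\gamma P+(2-c)\int_0^tM_1(u)\,du.$$

Insert Eq. 13 and $1/(1-p(t))=1+Kt^{c-1}+o(t^{c-1})$ to obtain

$$\langle T\rangle=(1-c)t+\frac{\gamma-(1-c)^2}{c}\,Kt^c+o(t^c),$$

$$\sigma_T^2=\frac{c(1-c)}2\,t^2+\frac{2(2c-1)\gamma-3c(1-c)^2}{2(1+c)}\,Kt^{1+c}+o(t^{1+c}).$$

These give the first row of Table 1. Both second-order coefficients are nonzero when, for example, $c=1/2$ and $\gamma=1$. Neither remainder can therefore be replaced by $O(1)$ in general.

#### Moments for $c>1$

For $n=1,2$, put $J_n(t)=(c-1)\int_0^tT^n(1+T)^{-c}\,dT$. Writing $p=p_\infty+\Delta$ in Eq. 9 gives

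$$\langle T^n\rangle-J_n=\frac{1}{1-p(t)}\Big[\Delta(t)J_n+\int_0^tT^ng(T)\,\Delta(t-T)\,dT\Big]. \tag{14}$$

The first term in the bracket and the integral over $T\le t/2$ are both $O(t^{1-c}J_n)$. The integral over $T\ge t/2$ is $O(t^{n-c}\int_0^t\Delta)$. Now $J_n\le t^{n-1}J_1$, and Eq. 4 gives $\int_0^t\Delta=O(J_1)$. Hence

$$\langle T^n\rangle=J_n+O(t^{n-c}J_1).$$

Direct integration yields

$$J_1=\begin{cases}\frac{c-1}{2-c}\,t^{2-c}+O(1),&1<c<2,\\[1mm] \frac1{c-2}+O(t^{2-c}),&c>2,\end{cases}\qquad J_2=\begin{cases}\frac{c-1}{3-c}\,t^{3-c}+O(J_1),&1<c<3,\\[1mm] \frac2{(c-2)(c-3)}+O(t^{3-c}),&c>3.\end{cases}$$

The means in Table 1 follow, and

$$\sigma_T^2=\begin{cases}\frac{c-1}{3-c}\,t^{3-c}+O(t^{4-2c}),&1<c<2,\\[1mm] \frac{c-1}{3-c}\,t^{3-c}+O(1),&2<c<3,\\[1mm] \frac{c-1}{(c-2)^2(c-3)}+O(t^{3-c}),&c>3.\end{cases}$$

Taking square roots completes the table.

Finally, Eq. 14 gives $\langle T\rangle-J_1\ge\Delta(t)J_1$. For $1<c<3/2$ the right side grows like $t^{3-2c}$, so the remainder in the mean is unbounded in that range. ∎
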